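# Wavelet Feature Screening from Averaged Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Feature screening is often run on averages, such as monthly means, although the relation of interest holds between individual records. We study how strong a nonlinear link must be to be found from $n$ averages of $m$ independent records, with $m$ fixed. The $p\ge n$ features have densities bounded above and below on $[0,1]$, the links are periodic with Hölder smoothness $s$, the response is conditionally sub-Gaussian, and irrelevant features are independent of it. For $m\ge3$, averaging can make the warped wavelet utility smaller than any power of the true signal. Screening nevertheless remains possible at polynomial rates. With errors independent of the feature, a sorting score recovers signals of order $(\log p/n)^{s/(4s+m)}$, and no method improves this exponent when $m\ge4$ and $s\ge m/(2m-4)$. With general errors, we find the optimal signal strength up to constants for all $m\ge2$ and $s>0$, both for the uniform design and for the worst design. One wavelet score, built from all powers of the response, attains both of these rates. No lower bound on a characteristic function is assumed.

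## 1. Introduction

When covariates far outnumber observations, a common first step is to score each covariate separately and discard those with low scores. Fan and Lv (2008) analyzed this step for the Pearson correlation. Hall and Miller (2009) and Fan, Feng, and Song (2011) extended it to nonlinear links. Fonseca, Morettin, and Pinheiro (2024) proposed sorting the response by each feature and measuring the energy of its warped wavelet coefficients. They proved a sure screening property for design densities bounded above and below.

Their ozone application replaces daily records by monthly averages. Averaging preserves a linear relation, but it does not preserve a nonlinear one. This raises the question of how far their guarantee extends to such data. We answer it with an example in which their utility almost vanishes, lower bounds that apply to every screening method, and scores that attain these bounds, in one case up to an arbitrarily small power.

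### 1.1. Aggregated Data

Earlier nonparametric work on sums of $m$ records concerns estimation. Linton and Whang (2002) estimate a density and a regression function from family totals by taking roots of the characteristic function. Meister (2007) and Duval and Kappus (2017) obtain rates for density estimation that are optimal up to logarithms. Delaigle and Zhou (2015) treat group testing with aggregated covariates.

The rates of Meister and of Duval and Kappus require a characteristic function without zeros, and they deteriorate as its assumed lower envelope decreases. This requirement excludes even the uniform design. We show that screening needs no such assumption, because dependence can be detected without extracting a root.

For individual records, the limits of detection and selection are well studied (Ingster and Suslina 2003; Butucea and Stepanova 2017), and we use the second moment method of that literature. We are not aware of earlier minimax rates for screening from averages.

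### 1.2. Proposed Method

We apply wavelet scores to powers of the averaged response. To describe the results, let

$$
r_b(L)=\max\left\{\left(\frac{L}{n^2}\right)^{s/(4s+4b+1)},\ \left(\frac Ln\right)^{s/(2s+2b)}\right\}. \tag{1}
$$

Table 1 gives the smallest norm of a link for which screening is possible.

**Table 1.** Optimal signal strength under conditions C1–C3 of Section 2, for fixed $m\ge2$, $p\ge n$, $L=\log p=o(n)$, and an expected number of at most $\sqrt p$ false selections.

| Errors | Designs | Signal strength |
|---|---|---|
| Independent of the feature, with $m\ge4$ and $s\ge m/(2m-4)$ | All | $(L/n)^{s/(4s+m)+o(1)}$ |
| General | All | $r_b(L)$ with $b=(m-1)(s+1/2)$ |
| General | Uniform | $r_b(L)$ with $b=(m-1)\min(s+1/2,1)$ |

The last two rows are sharp up to constants. For very smooth links and $p$ polynomial in $n$, the three rates approach $n^{-1/4}$, $n^{-1/(2m)}$, and $n^{-1/2}$. Thus the errors and the design each affect the exponent.

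Section 2 introduces the model and examines the original utility. Sections 3 and 4 treat independent and general errors, and Section 5 concludes. The proofs are in the appendices.

*Notation:* We write $\|\cdot\|$ for $L^2$ and $\ell^2$ norms, $\hat h(t)=\int h(x)e^{-\mathrm itx}dx$ for the Fourier transform, and $h^{*r}$ for the $r$-fold convolution. Functions on $[0,1]$ are extended by zero in these operations. The standard normal density is $\phi$. Positive constants $c$ and $C$ may change between lines. They depend only on fixed parameters, and never on $n$, $p$, $d$, or $\rho$.

## 2. Warped Wavelets after Averaging

A record is a random vector $(X_1,\dots,X_p,Y)\in[0,1]^p\times\mathbb R$. Fix $m\ge2$ and let $(S_1,\dots,S_p,R)$ be the sum of $m$ independent records. We observe $n$ independent copies $(S_{i1},\dots,S_{ip},R_i)$ of this sum, which is equivalent to observing the averages. The link of the $j$th feature is

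$$
f_j(x)=E(Y\mid X_j=x)-E(Y).
$$

Fix $s>0$ and $B\ge4$, and let $\ell$ be the largest integer smaller than $s$. We assume the following for every $j$.

**C1** The density $g_j$ of $X_j$ satisfies $B^{-1}\le g_j\le B$ on $[0,1]$.

**C2** The 1-periodic extension of $f_j$ has derivatives of orders $0,\dots,\ell$ bounded by $B$, and $|f_j^{(\ell)}(x)-f_j^{(\ell)}(x')|\le B|x-x'|^{s-\ell}$.

**C3** $E\{\exp(Y^2/B)\mid X_j\}\le B$.

Let $\mathcal P(\rho)$ be the set of laws satisfying C1–C3 in which each feature either is independent of $Y$ or has $\|f_j\|\ge\rho$. Features of the second kind form the set $\mathcal M_*$. Dependence among the features is unrestricted.

The subclass $\mathcal P_{\rm unif}(\rho)$ has $g_j\equiv1$ for all $j$. The subclass $\mathcal P_{\rm ind}(\rho)$ satisfies, for all $j$,

**C4** The error $Y-f_j(X_j)$ is independent of $X_j$.

Conditions C1 and C4 are also assumed by Fonseca, Morettin, and Pinheiro (2024), whose errors are Gaussian. Condition C4 holds, for instance, in additive models with independent features and independent noise.

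Let $\boldsymbol\beta_j$ collect the population warped wavelet detail coefficients of $R$ against $S_j$. For any orthonormal basis and any number of levels, Bessel's inequality gives $\|\boldsymbol\beta_j\|^2\le\operatorname{var}\{E(R\mid S_j)\}$. This variance can be extremely small.

**Proposition 1.** Let $m\ge3$ and $Q>0$. For all sufficiently small $\rho$, there is a law in $\mathcal P_{\rm ind}(\rho)$ with $\mathcal M_*=\{1\}$ and $Y=f(X_1)+\epsilon$, $\epsilon\sim N(0,1)$, such that $\operatorname{var}\{E(R\mid S_1)\}\le\rho^Q$.

*Proof.* See Appendix B. □

The original guarantee requires $\|\boldsymbol\beta_j\|$ to be at least of order $(\log n/n)^{1/4}$. By Proposition 1, no assumption of the form $\|f_j\|\ge n^{-\gamma}$ with $\gamma>0$ ensures this after averaging.

To state the lower bounds, we say that *screening to size $d$ fails* on a class if the following holds. Every rule, possibly randomized, with $E|\hat{\mathcal M}|\le d$ under all laws of the class having $\mathcal M_*=\emptyset$ satisfies

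$$
P(\hat{\mathcal M}\supset\mathcal M_*)\le2(d/p)^{1/4}
$$

for some law of the class with $|\mathcal M_*|=1$.

## 3. Feature Screening under Independent Errors

A very small value of $S_j$ forces all $m$ underlying feature values to be near zero. The link is then almost constant across the $m$ records. Under C4, this removes its contribution to the variance of $R$. Algorithm 1 looks for this effect, or for a change in the mean.

Up to normalization, its contrasts are unbalanced Haar coefficients of the sorted data. Such contrasts are also used in screening with decision stumps (Klusowski and Tian 2021).

---

**Algorithm 1** Sorted screening with two moments

**Input:** sums $\{(S_{i1},\dots,S_{ip},R_i)\}_{i=1}^n$, constant $\kappa$, and $L=\log(np)$.

1. For each $j$, arrange the responses as $R_{(1)},\dots,R_{(n)}$ in increasing order of $S_{ij}$.
2. Compute
$$
u_j=\max_{k=1,2}\ \max_{L\le N\le n}\frac1{\sqrt N}\left|\sum_{i=1}^N\Big(R_{(i)}^k-\frac1n\sum_{i'=1}^nR_{i'}^k\Big)\right|.
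$$
3. **Return** $\hat{\mathcal M}=\{j:u_j>\kappa\sqrt L\}$.

---

**Proposition 2.** Let $m\ge2$ and $s>0$, and fix a sufficiently large $\kappa=\kappa(m,B)$. If $L=\log(np)\le cn$ and $\rho\ge C(L/n)^{s/(4s+m)}$, then Algorithm 1 satisfies $P(\hat{\mathcal M}=\mathcal M_*)\ge1-C/(np)$ on $\mathcal P_{\rm ind}(\rho)$.

*Proof.* See Appendix C. □

**Proposition 3.** Let $m\ge4$, $s\ge m/(2m-4)$, and $\tau>0$. Suppose that $L=\log(p/d)\in[1,cn]$ and

$$
\rho\le c\,(L/n)^{s/(4s+m)+\tau}.
$$

Then screening to size $d$ fails on $\mathcal P_{\rm ind}(\rho)$. It fails already with independent features and $Y=f(X_j)+\epsilon$, $\epsilon\sim N(0,1)$.

*Proof.* See Appendix D. □

The restriction on $s$ allows every $s\ge1$. The link and the design in Proposition 3 depend on $n/L$, and the bound holds even if both are revealed to the rule.

## 4. Feature Screening under General Errors

Without C4, the variance of $R$ need not change at the boundary. We then use all powers of the response through the map

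$$
\Psi(y)=(y^k/k!)_{k\ge1}\in\ell^2,\qquad\langle\Psi(y),\Psi(y')\rangle=\sum_{k\ge1}\frac{(yy')^k}{(k!)^2}.
$$

Lemma 3 shows that, at frequency $t$, these powers together carry energy at least $c|\widehat{f_jg_j}(t)|^{2m}$. This holds even where $\hat g_j(t)=0$.

We measure the energy with band-limited wavelets, as is customary in deconvolution (Pensky and Vidakovic 1999). For $K=2^J$, the projection kernel of the Shannon multiresolution at level $J$ is $\mathcal K_K(x)=\sin(\pi Kx)/(\pi x)$.

---

**Algorithm 2** Wavelet screening with all moments

**Input:** as in Algorithm 1.

1. Set $n'=\lfloor n/2\rfloor$, $\Lambda=\{\log(n/L)\}^{2/3}$, and $\Psi_0(y)=\Psi(y)I\{|y|\le\Lambda\}$.
2. Set $V_i=\Psi_0(R_i)-\Psi_0(R_{n'+i})$ for $i\le n'$.
3. For each $j$ and each $K\in\{1,2,4,\dots\}$ with $K\le e^{-2\Lambda}n/L$, compute
$$
w_{jK}=\frac1{n'(n'-1)}\sum_{i\ne i'\le n'}\mathcal K_K(S_{ij}-S_{i'j})\langle V_i,V_{i'}\rangle.
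$$
4. **Return** $\hat{\mathcal M}=\{j:w_{jK}>\kappa(\sqrt{KL}+L)/n\text{ for some }K\}$.

---

Define $b_*=(m-1)(s+1/2)$ and $b_0=(m-1)\min(s+1/2,1)$.

**Proposition 4.** Let $m\ge2$ and $s>0$, fix a sufficiently large $\kappa=\kappa(m,B)$, and suppose that $L=\log(np)\le cn$. Algorithm 2 satisfies $P(\hat{\mathcal M}=\mathcal M_*)\ge1-C/(np)$

(a) on $\mathcal P(\rho)$, if $\rho\ge Cr_{b_*}(L)$;

(b) on $\mathcal P_{\rm unif}(\rho)$, if $\rho\ge Cr_{b_0}(L)$.

*Proof.* See Appendix E. □

The algorithm uses neither $s$ nor the design densities. The next result shows that both of its rates are optimal.

**Proposition 5.** Let $m\ge2$, $s>0$, and $L=\log(p/d)\in[1,cn]$. Screening to size $d$ fails

(a) on $\mathcal P(\rho)$, if $\rho\le cr_{b_*}(L)$;

(b) on $\mathcal P_{\rm unif}(\rho)$, if $\rho\le cr_{b_0}(L)$.

Both statements hold already with independent features and a binary response. In (a), all features can have one known density $g_*$ that does not depend on $n,p,m$, or $s$.

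*Proof.* See Appendix F. □

The main difficulty in (a) comes from C1. It forces the density to jump at the endpoints, and these jumps transmit high frequencies of the link to the averages. Lemma 5 constructs $g_*$ by adding small oscillations to the uniform density. They cancel the effect of the jumps on a positive fraction of every high frequency band.

## 5. Conclusion

Averaging can remove almost all of a nonlinear link from the marginal regression function. The link still leaves a signal of polynomial size in higher moments of the response. Under C1–C3, we determined its optimal detectable size up to constants for general errors. For independent errors, we determined the optimal exponent when $m\ge4$ and $s\ge m/(2m-4)$.

The other values of $(m,s)$ under C4, and factors smaller than a power of $n/L$ in that model, are not settled here. Our constants depend on $m$, and the records are independent. The results therefore isolate the cost of averaging and do not cover serially dependent daily data.

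## Appendix A. Auxiliary Lemmas

Besides the classical inequalities of Bernstein and Jackson, we use four published results.

**F1** (Giné, Latała, and Zinn 2000; Giné and Nickl 2016, sec. 3.4). Let $Z_1,\dots,Z_n$ be iid, and let $H$ be bounded and symmetric with $EH(z,Z_1)=0$ for all $z$. With probability at least $1-Ce^{-t}$,

$$
\Big|\sum_{i\ne i'}H(Z_i,Z_{i'})\Big|\le C\Big[n(tEH^2)^{1/2}+n\|H\|_{\rm op}t+\big\{nt^3\sup_zEH^2(z,Z_1)\big\}^{1/2}+\|H\|_\infty t^2\Big].
$$

Here $\|H\|_{\rm op}$ is the norm of the integral operator with kernel $H$ on $L^2$ of the law of $Z_1$.

**F2** (Šidák 1967). The standard Gaussian measure of a finite intersection of centered symmetric slabs is at least the product of their measures.

**F3** (Bobkov and Ledoux 2000). If $\xi$ is standard Gaussian conditioned on a convex body, and $F$ is $\sigma$-Lipschitz on that body, then $Ee^{F(\xi)-EF(\xi)}\le e^{\sigma^2/2}$.

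**F4** (van der Corput; Stein 1993, chap. VIII). If $\chi$ is smooth and compactly supported in an interval on which the real smooth phase $\vartheta$ has $|\vartheta''|\ge\lambda$, then $|\int\chi e^{\mathrm i\vartheta}|\le C\lambda^{-1/2}\int|\chi'|$.

We omit the feature index when considering a single feature. We may assume $\rho\le B$, since otherwise no feature is relevant. In the examples we use that C2 follows if a periodic link has $k$th derivative bounded by $c_1K^{k-s}$ for $k\le\ell+1$, where $K\ge1$ and $c_1$ is small.

**Lemma 1.** Let $L=\log(p/d)$, and let $P_0$ be the distribution of the data under a law of the class with $\mathcal M_*=\emptyset$. For each $j$, let $P_j$ be a mixture of data distributions from the class with $\mathcal M_*=\{j\}$. If $E_0(dP_j/dP_0)^2\le4e^{L/2}$ for all $j$, then screening to size $d$ fails.

*Proof.* Some $j$ has $P_0(j\in\hat{\mathcal M})\le d/p=e^{-L}$. By the Cauchy–Schwarz inequality, $P_j(j\in\hat{\mathcal M})\le2e^{-L/4}$. The same bound holds for some component of the mixture. □

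**Lemma 2.** Assume C1–C4 and $\|f\|\ge\rho$. There is $\delta\in[c\rho^{1/s},1]$ such that

$$
\Delta:=\max_{k=1,2}|E(R^k\mid S\le\delta)-ER^k|\ge c\rho^2.
$$

*Proof.* Write $E_\delta$ and $\operatorname{var}_\delta$ for moments given $S\le\delta$, and let $X$ be one summand of $S$. For $\delta\le1$, the conditional density of the summands is at least $B^{-2m}$ times the uniform density on the simplex. Hence $E_\delta X^k\ge c\delta^k$ for $k\le\ell$. By C2, $f(x)=\sum_{k\le\ell}a_kx^k+O(x^s)$.

Fix a large $T$ and a small $c_1$, and consider the scales

$$
\delta=T^{-2i}(c_1\rho)^{1/s},\qquad 0\le i\le\ell(\ell+1)/2.
$$

The ratio of two given nonzero terms $|a_k|\delta^k$ belongs to $(1/T,T)$ for at most one of these scales. There is therefore a scale at which the largest term, $D$, is at least $T$ times each of the others. At that scale,

$$
|E_\delta f(X)|\ge(c-\ell/T)D-C\delta^s.
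$$

Since $m|E_\delta f(X)|\le\Delta$, we obtain $\sup_{[0,\delta]}|f|\le C(\Delta+c_1\rho)$, with $C$ independent of $c_1$.

By C4, the errors contribute equally to the conditional and unconditional variances of $R$. Thus

$$
\operatorname{var}R-\operatorname{var}_\delta R\ge m\rho^2/B-C(\Delta^2+c_1^2\rho^2).
$$

By C3, the left side is at most $C\Delta$, and $\Delta\le C$. Taking $c_1$ small proves the claim. □

**Lemma 3.** Assume C1–C3, $\|f\|\ge\rho$, and $K\ge C\rho^{-1/s}$. Let $\eta(t)=E[e^{-\mathrm itS}\{\Psi(R)-E\Psi(R)\}]$. Then

$$
\int_{-\pi K}^{\pi K}\|\eta(t)\|^2dt\ge c\rho^{2m}K^{-(m-1)}.
$$

If $g\equiv1$, the integral is also at least $c\rho^2K^{-2(m-1)}$.

*Proof.* Put $h=fg$ and $\Phi(z)=Ee^{zY}$. By C3, there is $r=r(B)\in(0,1]$ such that $|\Phi(z)|\ge1/2$ for complex $|z|\le r$. For fixed $t$, the function $F(z)=E(e^{-\mathrm itX+zY})/\Phi(z)$ is analytic on this disk. It satisfies $F(0)=\hat g(t)$ and $F'(0)=\hat h(t)$. Independence of the records gives

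$$
\sum_{k\ge1}\eta_k(t)z^k=\Phi(z)^m\{F(z)^m-F(0)^m\}.
$$

Let $\operatorname{av}$ denote the average over $|z|=r$. Parseval's identity and Jensen's inequality yield

$$
\begin{aligned}
4^m\|\eta(t)\|^2&\ge\operatorname{av}|F^m-F(0)^m|^2=\operatorname{av}|F|^{2m}-|F(0)|^{2m}\\
&\ge\{|\hat g(t)|^2+r^2|\hat h(t)|^2\}^m-|\hat g(t)|^{2m}\\
&\ge c\{|\hat h(t)|^{2m}+|\hat h(t)|^2|\hat g(t)|^{2m-2}\}.
\end{aligned}\tag{2}
$$

Let $\tilde f=\sum_{|k|\le K/4}c_ke^{2\pi\mathrm ikx}$ be the Fourier partial sum of $f$. Jackson's inequality gives $\|f-\tilde f\|\le CK^{-s}$. Consequently, for $v\in[1/2,1]$,

$$
\operatorname{Re}\int_0^1h\tilde fe^{-\mathrm ivx}dx\ge\frac{\cos1}B\|f\|^2-B\|f\|\,\|f-\tilde f\|\ge c\|f\|^2.
$$

The integral equals $\sum_{|k|\le K/4}\bar c_k\hat h(2\pi k+v)$. Apply the Cauchy–Schwarz inequality and integrate over $v$. This gives

$$
\int_{\mathcal E}|\hat h|^2\ge c\rho^2,\qquad\mathcal E=\bigcup_{|k|\le K/4}(2\pi k+[1/2,1])\subset[-\pi K,\pi K].
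$$

The first claim follows from (2) and Hölder's inequality. For the uniform density, $|\hat g(t)|=2|\sin(t/2)|/|t|\ge c/K$ on $\mathcal E$, which gives the second. □

**Lemma 4.** Fix $\tau>0$, an integer $N\ge m/\tau$, and a small $c_1>0$. For each large integer $M$, put $\delta=1/M$, $K=M^{1+\tau}$, and $a=c_1K^{-s}$. There are a density $g$ and a function $f$, with $|f|\le a$ and $\|f-Ef(X)\|\ge ca$, such that $Y=f(X)+\epsilon$ satisfies C1–C4 for independent $\epsilon\sim N(0,1)$. Moreover, the functions $h_k=\{f^k-Ef^k(X)\}g$ satisfy

$$
\|h_1*g\|_\infty\le CaM^{-\tau N}, \tag{3}
$$

$$
\|h_k*g^{*r}\|_\infty\le Ca^k\delta^r,\qquad1\le k\le2m,\quad0\le r\le m-1. \tag{4}
$$

*Proof.* *The envelope.* We first construct a nonzero $A\in C_c^\infty(0,1)$ with $|A|\le1$ such that

$$
\int_0^1A^kP=\int_0^1A^k\int_0^1P\quad\text{for all }k\ge1\text{ and all polynomials }P\text{ of degree below }m. \tag{5}
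$$

The interpolatory quadrature weights $w_i(x_1,\dots,x_m)$ for $[0,1]$ are smooth and positive near the Gauss–Legendre nodes. Solve $x_i'(y)=w_i(x_1(y),\dots,x_m(y))$ starting from those nodes. For small $y_0$, the maps $x_i$ are diffeomorphisms from $[0,y_0]$ onto disjoint subintervals of $(0,1)$.

Take a nonzero $\alpha\in C_c^\infty(0,y_0)$ with $|\alpha|\le1$. Set $A(x_i(y))=\alpha(y)$, and set $A=0$ elsewhere. Then

$$
\int A^kP=\int\alpha^k(y)\sum_iw_iP(x_i(y))\,dy=\int\alpha^k\int_0^1P,
$$

which proves (5). Extend $A$ periodically and let $A_M(x)=A(Mx)I\{0\le x\le1\}$. This function is smooth on $\mathbb R$, with $\|A_M^{(k)}\|_\infty\le C_kM^k$.

*The design.* Consider the integrals of a real $u\in C_c^\infty(0,\infty)$ against $x^r$ for $r<m$, and against $x^r\cos x$ and $x^r\sin x$ for $r<N$. As $u$ ranges over such functions with $|u|\le1/2$, the vectors of integrals form a convex set. No nonzero linear combination of the listed functions is integrable on $(0,\infty)$. The convex set therefore lies in no half-space, so it is the whole space.

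We may thus choose $u$ with $m$ vanishing moments such that $1+\mathrm it\hat u(t)$ vanishes to order $N$ at $t=1$, and hence at $t=-1$. Define

$$
g(x)=I\{0\le x\le1\}+u(Kx)+u(K-Kx),\qquad f(x)=aA_M(x)\cos(Kx).
$$

For large $M$, $g$ is a density between $1/2$ and $3/2$ on $[0,1]$, and $g=1$ on the support of $f$. The bounds $\|f^{(k)}\|_\infty\le CaK^k$ give C2. Conditions C3 and C4 are immediate.

*Proof of (3).* Write $\mathcal Ih(x)=\int_{-\infty}^xh$. We have $g=\mathcal I\nu$, where $\nu$ is a measure $\nu_0$ minus its reflection about $1/2$. Here $\nu_0$ is a unit mass at zero plus $Ku'(Kx)dx$. It has bounded total variation, is supported in $[0,C/K]$, and annihilates $x^re^{\pm\mathrm iKx}$ for $r<N$.

Taylor expansion of $A_M$ gives $\|f*\nu\|_\infty\le Ca(M/K)^N$. Integration gives the same bound for $f*g$ and for $Ef(X)=\int f*g$. This proves (3). Since $\|f\|^2=a^2\{\frac12\int_0^1A^2+O(M/K)\}$, it also proves $\|f-Ef(X)\|\ge ca$.

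*Proof of (4).* Expand $\cos^k(Kx)$ into a constant and harmonics $\cos(qKx)$ with $1\le q\le k$. Integration by parts gives $\int A_M^k\cos(qKx)dx=O((M/K)^N)=O(\delta^m)$. Therefore $a^{-k}h_k$ is $O(\delta^m)g$ plus a bounded linear combination of

$$
A_M^k-I\{0\le x\le1\}\int_0^1A^k,\qquad u(Kx)+u(K-Kx),\qquad A_M^k\cos(qKx).
$$

By (5), the first function has $m$ vanishing moments on every cell $[i\delta,(i+1)\delta]$. Its $r$-fold integral is thus $O(\delta^r)$. The vanishing moments of $u$ similarly give $O(K^{-r})$ for the second function.

For the third, consider any smooth $\alpha$ supported in $[0,1]$ with $\|\alpha^{(i)}\|_\infty\le C_iM^i$. Integrating by parts $N$ times gives

$$
\mathcal I(\alpha e^{\mathrm iqKx})=K^{-1}\alpha_1e^{\mathrm iqKx}+O((M/K)^N),
$$

where $\alpha_1$ has the same properties as $\alpha$. Iteration bounds the $r$-fold integral by $C(K^{-r}+\delta^m)$ on $[0,m]$.

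Hence $|\mathcal I^rh_k|\le Ca^k\delta^r$ on $[0,m]$. Finally, $h_k*g^{*r}=(\mathcal I^rh_k)*\nu^{*r}$ is supported in $[0,m]$, and (4) follows. □

**Lemma 5.** There is a density $g_*$ on $[0,1]$, with $1/2\le g_*\le2$ and constant on $[1/4,3/4]$, that has the following property. For each $\lambda>0$ and all large $K=2^J$, there is $\mathcal T\subset8\pi\mathbb Z\cap[K,2K]$ such that

$$
|\mathcal T|\ge c_\lambda K,\qquad|\hat g_*(t)|\le C_\lambda K^{-\lambda}\quad\text{whenever }\operatorname{dist}(t,\mathcal T)\le K^{1/4}. \tag{6}
$$

*Proof.* Choose a real $\chi\in C_c^\infty(1,2)$ equal to one on $[5/4,7/4]$. For $K=2^J$, put $D=\lfloor J/8\rfloor$ and define the real Schwartz function $u_K$ by

$$
\hat u_K(t)=\frac{\chi(t/K)}{\mathrm it}\Big\{\big(1-e^{-\mathrm it^2/K^{3/2}}\big)^D-1\Big\},\qquad t>0.
$$

Fourier inversion gives

$$
u_K(x)=\frac1\pi\operatorname{Re}\sum_{k=1}^D(-1)^k\binom Dk\int_1^2\frac{\chi(v)}{\mathrm iv}e^{\mathrm i(Kxv-k\sqrt Kv^2)}dv.
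$$

By F4, each integral is $O(K^{-1/4})$. Since $2^D\le K^{1/8}$, we have $\|u_K\|_\infty\le CK^{-1/8}$.

Suppose that $x\le K^{-1/2}$ or $x\ge1/8$, and that $K$ is large. The first derivative of the phase then has modulus at least $(k\sqrt K+K|x|)/2$, while the second has modulus $2k\sqrt K$. Repeated integration by parts gives, for all $q$ and $N$,

$$
|u_K^{(q)}(x)|\le C_{q,N}K^{q+1/8}(\sqrt K+K|x|)^{-N}. \tag{7}
$$

Take smooth cutoffs $0\le\zeta_K\le1$ supported in $(0,1/4)$ and equal to one on $[K^{-1/2},1/8]$, with $\|\zeta_K^{(q)}\|_\infty\le C_qK^{q/2}$. Summing over powers of two $K\ge K_0$, define

$$
u=\sum_K\zeta_Ku_K,\qquad z=\sum_K(1-\zeta_K)u_K.
$$

For large $K_0$, the first series converges uniformly and $|u|\le1/4$. By (7), the second converges in every Schwartz seminorm.

Let $g_*$ be proportional to $1+u(x)+u(1-x)$ on $[0,1]$. Its Fourier transform is proportional to $G(t)+e^{-\mathrm it}\overline{G(t)}$, where $G(t)=1/(\mathrm it)+\hat u(t)$. On $[5K/4,7K/4]$,

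$$
G(t)=\frac{(1-e^{-\mathrm it^2/K^{3/2}})^D}{\mathrm it}-\hat z(t).
$$

Put $\sigma=2^{-8\lambda}$. Let $\mathcal T$ consist of the $t\in8\pi\mathbb Z\cap[4K/3,5K/3]$ for which $t^2/K^{3/2}$ is within $\sigma/2$ of $2\pi\mathbb Z$. The last condition selects of order $\sqrt K$ intervals with lengths of order $\sigma\sqrt K$, so $|\mathcal T|\ge c_\lambda K$.

Moving $t$ by at most $K^{1/4}$ changes the phase by $O(K^{-1/4})$. Near $\mathcal T$ we therefore have $|G(t)|\le\sigma^D+|\hat z(t)|\le C_\lambda K^{-\lambda}$. □

## Appendix B. Proof of Proposition 1

*Proof.* Write $x_*=\min(x,m-x)$ for $x\in[0,m]$. We use two elementary bounds, here and in Appendix D. Under C1, and for $q_0$ supported in $[0,r+1]$ and $q_1,\dots,q_{m-1-r}$ supported in $[0,1]$,

$$
g^{*m}(x)\ge cx_*^{m-1},\qquad|q_0*\cdots*q_{m-1-r}(x)|\le x_*^{m-1-r}\prod_i\|q_i\|_\infty. \tag{8}
$$

Apply Lemma 4 with $\tau=1$ and $N>\max(m,sQ)$. Choose $M$ of order $\rho^{-1/(2s)}$ so that $\|f-Ef(X_1)\|\ge\rho$. Let the other features be uniform and independent of $(X_1,Y)$. By symmetry of the records,

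$$
E(R\mid S_1=x)-ER=m\,\frac{h_1*g^{*(m-1)}(x)}{g^{*m}(x)}.
$$

Bounds (3) and (8) give

$$
\operatorname{var}\{E(R\mid S_1)\}\le CM^{-2N}\int_0^mx_*^{m-3}dx\le C\rho^{N/s}.
$$

This is at most $\rho^Q$ for small $\rho$. □

## Appendix C. Proof of Proposition 2

*Proof.* By C3, $R$ and $R^2$ are uniformly sub-exponential, also conditionally on $S_j\le\delta$. By Bernstein's inequality, a mean of $N\ge L$ independent copies is within $C\sqrt{L/N}$ of its expectation, except with probability $2e^{-3L}$.

For $j\notin\mathcal M_*$, the sorted responses are iid. A union bound gives $u_j\le C\sqrt L$ for all such $j$, except with probability $Cnpe^{-3L}$. Take $\kappa$ larger than this constant.

For $j\in\mathcal M_*$, take $\delta$ from Lemma 2 and let $N=\#\{i:S_{ij}\le\delta\}$. By C1, $EN\ge cn\rho^{m/s}$. The assumption on $\rho$ makes this at least $24L$. Hence $N\ge EN/2\ge L$, except with probability $e^{-3L}$.

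Given which indices satisfy $S_{ij}\le\delta$, their responses are iid from the conditional law. They occupy the first $N$ sorted positions. Lemma 2 and Bernstein's inequality give

$$
u_j\ge c\rho^2\sqrt{n\rho^{m/s}}-C\sqrt L>\kappa\sqrt L,
$$

except with probability $Ce^{-3L}$. A union bound over $j$ completes the proof. □

## Appendix D. Proof of Proposition 3

*Proof.* Apply Lemma 4 with $\tau N\ge m+s(1+\tau)$. This choice and the assumption $s(2m-4)\ge m$ give

$$
\|h_1*g\|_\infty\le Ca^2\delta^m,\qquad a^{2m}\le a^4\delta^m. \tag{9}
$$

Let $\varpi$ be the density of $Y=f(X)+\epsilon$. The joint density of $(X,Y)$ is $g\otimes\varpi+H$, where $H(x,y)=g(x)\{\phi(y-f(x))-\varpi(y)\}$.

Put $\omega(y)=\phi(y-2)+\phi(y+2)$. For $|v|\le1$ and $k\le2m$, we have $|\phi^{(k)}(y-v)|\le C\omega(y)$. In particular, $\varpi\le C\omega$. Taylor's formula gives

$$
H(x,y)=\sum_{k=1}^{2m-1}\frac{(-1)^k}{k!}h_k(x)\phi^{(k)}(y)+O\{a^{2m}\omega(y)\}.
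$$

By (4) and (9), for $0\le r\le m-1$,

$$
\|H(\cdot,y)*g^{*r}\|_\infty\le Ca\delta^r\omega(y). \tag{10}
$$

If the term $k=1$ is removed from $H$, then (10) holds with $a^2$ in place of $a$.

The density of $(S,R)$ minus the product of its marginals is

$$
\sum_{l=1}^m\binom mlD_l,\qquad D_l=H^{*l}*(g\otimes\varpi)^{*(m-l)}.
$$

Group one factor $H$ with $r$ copies of $g$, and apply (8)–(10). For every $0\le r\le m-l$, we obtain

$$
|D_l(x,y)|\le C\left\{a^{\max(l,2)}\delta^rx_*^{m-1-r}+a^2\delta^mx_*^{m-2}\right\}\omega^{*m}(y). \tag{11}
$$

The second term accounts for $h_1$ when $l=1$.

We have $\omega^{*m}(y)\le Ce^{-y^2/(2m)+2|y|}$ and $\varpi^{*m}(y)\ge ce^{-y^2/(2m)-|y|}$. Thus $\int(\omega^{*m})^2/\varpi^{*m}\le C$. Use (11) with $r=0$ where $x_*\le\delta$, and with $r=m-l$ elsewhere. Then

$$
\begin{aligned}
\iint\frac{D_l^2}{g^{*m}\otimes\varpi^{*m}}&\le Ca^4\delta^m+Ca^{2\max(l,2)}\delta^{2(m-l)}\int_\delta^mx^{2l-m-1}dx\\
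&\le C\left\{a^4\delta^m+a^{2\max(l,2)}\delta^{2(m-l)}\right\}\log M.
\end{aligned}
$$

The second term in braces is at most $a^4\delta^m$. This is clear for $l=1$. For $2\le l\le m$, its logarithm is linear in $l$, so it suffices to check the endpoints. The case $l=2$ uses $m\ge4$, and the case $l=m$ is (9).

The chi-square divergence of $(S,R)$ from the product of its marginals is therefore

$$
\chi^2\le Ca^4\delta^m\log M\le CM^{-(4s+m)}.
$$

Choose $M=\lceil C_1(n/L)^{1/(4s+m)}\rceil$ with $C_1$ large, so that $(1+\chi^2)^n\le e^{L/2}$. The centered link has norm at least $cM^{-s(1+\tau)}\ge c(L/n)^{s/(4s+m)+\tau}$.

Let all features be independent with density $g$. Under $P_0$, let $Y$ have density $\varpi$ and be independent of them. Under $P_j$, let $Y=f(X_j)+\epsilon$. Then $E_0(dP_j/dP_0)^2=(1+\chi^2)^n$, and Lemma 1 applies. □

## Appendix E. Proof of Proposition 4

*Proof.* Fix a feature and a value $K$ used by the algorithm, and put $t_K=(\sqrt{KL}+L)/n$. In $L^2(\mathbb R;\ell^2)$, define $Z_i=\mathcal K_K(\cdot-S_i)V_i$ and $\theta=EZ_i$. By the reproducing property, the score $w_K$ is the average of $\langle Z_i,Z_{i'}\rangle$ over $i\ne i'$.

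We have $\|\Psi(y)\|\le e^{|y|}$, so C3 gives $E(\|V_i\|^2\mid S_i)\le C$. The density of $S_i$ is at most $B$, and convolution with $\mathcal K_K$ is an orthogonal projection. It follows that

$$
\|Z_i\|^2\le4Ke^{2\Lambda}\le4n/L,\qquad E\|Z_i\|^2\le CK,\qquad E\langle Z_i,v\rangle^2\le C\|v\|^2. \tag{12}
$$

Let $H(z,z')=\langle z-\theta,z'-\theta\rangle$. Then

$$
w_K=\|\theta\|^2+\frac2{n'}\sum_i\langle Z_i-\theta,\theta\rangle+\frac1{n'(n'-1)}\sum_{i\ne i'}H(Z_i,Z_{i'}).
$$

By (12), the covariance operator of $Z_i$ has norm at most $C$ and trace at most $CK$. Hence $EH^2\le CK$ and $\|H\|_{\rm op}\le C$. Both $\sup_zEH^2(z,Z_1)$ and $\|H\|_\infty$ are at most $Cn/L$. Bernstein's inequality and F1, with $t=3L$, give

$$
\big|w_K-\|\theta\|^2\big|\le C\|\theta\|\sqrt{L/n}+Ct_K. \tag{13}
$$

This holds simultaneously for all features and levels, except with probability $Cnpe^{-3L}$. An irrelevant feature has $\theta=0$, so it is not selected when $\kappa$ is large.

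For a relevant feature, let $\theta_*$ be the analogue of $\theta$ without truncation. The projection property and C3 imply

$$
\|\theta-\theta_*\|^2\le CE\big(e^{2|R|}I\{|R|>\Lambda\}\big)\le Ce^{-c\Lambda^2}\le CL/n.
$$

Together with (13), this gives $w_K\ge\|\theta_*\|^2/4-Ct_K$.

The Fourier transform of $\theta_*$ is $\eta(t)I\{|t|\le\pi K\}$. Let $K$ be the smallest power of two allowed in Lemma 3, so that $K$ has order $\rho^{-1/s}$. With $b=b_*$ in case (a) and $b=b_0$ in case (b), that lemma gives

$$
\|\theta_*\|^2\ge c\rho^{2+2b/s}.
$$

If $\rho\ge C_1r_b(L)$ with $C_1\ge1$, then (1) shows that the right side is at least $cC_1^2t_K$.

Moreover, $K\le C(n/L)^{1/(2s+2b)}$ and $2s+2b>1$. Since $e^{2\Lambda}$ grows more slowly than any power of $n/L$, the algorithm uses this $K$ once $n/L$ is large. Taking $C_1$ large ensures that every relevant feature is selected. □

## Appendix F. Proof of Proposition 5

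*Proof.* In case (a), take $g=g_*$ and $\lambda=s+1/2$. In case (b), take $g\equiv1$ and $\lambda=\min(s+1/2,1)$. The uniform density satisfies (6) for this $\lambda$, with $\mathcal T=8\pi\mathbb Z\cap[K,2K]$. In both cases $b=(m-1)\lambda$.

Let $K$ be the smallest power of two with $K\ge r_b(L)^{-1/s}$. It is large because $L\le cn$. For a small constant $\varepsilon\in(0,1)$, put

$$
a=\varepsilon K^{-s-1/2}\le K^{-\lambda},\qquad v=aK^{-b}.
$$

The constants below do not depend on $\varepsilon$.

*The prior.* Let $\xi\in\mathbb C^{\mathcal T}$ have independent standard normal real and imaginary parts, and write $T_\xi(x)=\sum_{k\in\mathcal T}\xi_ke^{\mathrm ikx}$. Let $\mu$ be the law of $\xi$ conditioned on the convex body

$$
\mathcal C=\left\{\xi:\max_k|\xi_k|\le2,\ \|T_\xi\|_\infty\le3\sqrt{|\mathcal T|}\right\}.
$$

We bound its measure by a device from discrepancy theory (Gluskin 1989). Bernstein's inequality for trigonometric polynomials bounds $\|T_\xi\|_\infty$ by twice the maximum of $|T_\xi|$ on a grid of $O(K)$ points. Thus $\mathcal C$ contains the event that the real and imaginary parts of all $\xi_k$, and of $T_\xi/\sqrt{|\mathcal T|}$ on the grid, lie in $[-1,1]$.

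By F2, the Gaussian measure of $\mathcal C$ is at least $e^{-CK}$. A volume bound shows that the ball $\|\xi\|^2\le c_2|\mathcal T|$ has Gaussian measure at most $(Cc_2)^{|\mathcal T|}$. For small $c_2$, it follows that

$$
\mu(\|\xi\|^2\ge c_2|\mathcal T|)\ge1/2. \tag{14}
$$

Choose a real $w\in C_c^\infty(1/4,3/4)$ equal to one on $[3/8,5/8]$, and put $h_\xi=aw\operatorname{Re}T_\xi$. Let $X$ have density $g$, and let $Y\in\{-1,1\}$ satisfy $E(Y\mid X)=h_\xi(X)/g(X)$.

The density $g$ is constant on the support of $w$, and $\|h_\xi^{(k)}\|_\infty\le C_k\varepsilon K^{k-s}$ on $\mathcal C$. For small $\varepsilon$, the model is therefore well defined and satisfies C1–C3. The interval $[3/8,5/8]$ is a full period of $T_\xi$. By orthogonality on it, the centered link has norm at least $ca\|\xi\|$. On the event in (14), this is at least $c\varepsilon r_b(L)$.

*The likelihood ratio.* Reveal the $m$ individual responses $y_1,\dots,y_m$ in addition to $S$, which can only help the rule. As reference, take responses that are independent fair signs, independent of $S$. The likelihood ratio is $1+Q_\xi$, where

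$$
Q_\xi=\sum_{\emptyset\ne U\subset\{1,\dots,m\}}\frac{q_{|U|,\xi}(S)}{g^{*m}(S)}\prod_{r\in U}y_r,\qquad q_{l,\xi}=h_\xi^{*l}*g^{*(m-l)}.
$$

Every $q_{l,\xi}$ is supported in $[1/4,m-1/4]$, where $g^{*m}\ge c$. Hence, in $L^2$ of the reference law, $\|Q_\xi-Q_{\xi'}\|\le C\sum_l\|q_{l,\xi}-q_{l,\xi'}\|$ and $\|E_\mu Q_\xi\|\le C\sum_l\|E_\mu q_{l,\xi}\|$.

Write $\hat h_\xi=A_++A_-$, with

$$
A_+(t)=\frac a2\sum_k\xi_k\hat w(t-k),\qquad A_-(t)=\frac a2\sum_k\bar\xi_k\hat w(t+k).
$$

On $\mathcal C$ we have $|A_\pm|\le Ca$, and so

$$
|\hat q_{l,\xi}-\hat q_{l,\xi'}|\le C|\hat h_\xi-\hat h_{\xi'}|\,(a+|\hat g|)^{m-1}.
$$

For $k\in\mathcal T$,

$$
|\hat w(t\mp k)|\,\{a+|\hat g(t)|\}^{m-1}\le CK^{-b}(1+|t\mp k|)^{-2}.
$$

This follows from (6) when $|t\mp k|\le K^{1/4}$, and from the rapid decay of $\hat w$ otherwise. The Cauchy–Schwarz inequality and Plancherel's identity now give, on $\mathcal C$,

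$$
\|Q_\xi-Q_{\xi'}\|\le Cv\|\xi-\xi'\|,\qquad\|Q_\xi\|\le Cv\sqrt K. \tag{15}
$$

The second bound is the first with $\xi'=0$.

The prior is invariant under $\xi\mapsto e^{\mathrm i\vartheta}\xi$, so $E_\mu A_\pm^l=0$ for $l\ge1$. Every other term of $(A_++A_-)^l$ contains $A_+A_-$. For each $t$, one of these two factors is at most $C_Na(K+|t|)^{-N}$, for arbitrary $N$. Consequently,

$$
\|E_\mu Q_\xi\|\le Cv/\sqrt K. \tag{16}
$$

*The second moment.* For independent $\xi,\xi'\sim\mu$, let

$$
W=E(1+\langle Q_\xi,Q_{\xi'}\rangle)^n\le E\exp(n\langle Q_\xi,Q_{\xi'}\rangle).
$$

The quantity raised to the power $n$ is nonnegative, being an inner product of likelihood ratios. By (15), $\log W\le Cnv^2K$.

For fixed $\xi'$, the exponent is a $Cnv^2\sqrt K$-Lipschitz function of $\xi$. Its mean is at most $Cnv^2$ by (15) and (16). Applying F3 gives a second bound, so that

$$
\log W\le C\min\{nv^2K,\ nv^2+n^2v^4K\}.
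$$

If the first term attains the maximum in (1), then $n^2v^4K\le\varepsilon^4L$, and hence $nv^2\le\varepsilon^2L$. If the second term attains it, then $nv^2K\le\varepsilon^2L$. In either case, $W\le e^{L/2}$ for small $\varepsilon$.

Conditioning the prior on the event in (14) multiplies this bound by at most four. Let all features be independent with density $g$. Under $P_0$, let the response be an independent fair sign. Under $P_j$, attach the conditioned prior to feature $j$. Lemma 1 completes the proof. □
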